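\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\tilde S}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ddim}{\operatorname{ddim}}
\newcommand{\Ext}{\operatorname{Ext}}

\title{Optimal hardness of condensing a 1-NN classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that nearest neighbor condensing is NP-hard to approximate within $n^{1-\eps}$ for every $\eps>0$, already in five-dimensional Euclidean space. Keeping the whole sample achieves the ratio $n$, and the earlier lower bound was subpolynomial. The hardness survives if $n^{1-\eps}$ training mistakes are allowed. It also has a statistical form: unless $\mathrm{NP}=\mathrm{RP}$, no efficient $1$-NN learner in general metric spaces can guarantee risk $n^{-\eps}$, even when $n^{\eps}$ of the sample points achieve risk $n^{-1+\eps}$. The proof runs a list-recovery algorithm inside a monotone circuit and does not use the PCP theorem. It yields the same optimal exponent for minimum satisfying assignment of monotone circuits, minimum Horn deletion, and target set selection.
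\end{abstract}

\section{Introduction}
The nearest neighbor (NN) classifier needs no training, but it must store its sample and search it at every prediction. \citet{hart} proposed to retain only a \emph{consistent} sub-sample, one whose $1$-NN classifier labels every training point correctly. Finding a smallest such sub-sample is the \emph{condensing} problem, and heuristics for it have been accumulating ever since \citep{gates,angiulli,fvm}.

Condensing also has a statistical purpose, since a classifier determined by a few sample points cannot overfit by much \citep{lw,graepel}. \citet[Chapter 19]{dgl} showed that minimizing the empirical error over all sub-samples of a suitable size gives a Bayes consistent rule. They left the minimization to an oracle.

\citet{kw} drew attention to this algorithmic question and found a way around it: selecting the sub-sample by its margin gives an efficient Bayes consistent $1$-NN rule. Later rules, built on nets or random prototypes, are consistent in every separable metric space \citep{hksw,gw}. None of these methods is guaranteed to compete with the \emph{best} sub-sample. The difference can be very large, because two prototypes may suffice where a consistent net contains nearly all the data.

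This paper shows that no efficient algorithm can replace the oracle, even if it is allowed to lose almost everything in both size and accuracy.

\paragraph{Main results.}
Let $S$ be a sample of $n$ labeled points. For a nonempty $\tS\subseteq S$ with induced $1$-NN classifier $h_{\tS}$, put
\[
\cost(\tS)=|\tS|+\#\{(x,y)\in S: h_{\tS}(x)\ne y\}.
\]
With high probability, compression bounds give $h_{\tS}$ a generalization error of $O(\cost(\tS)\log(n)/n)$; see, e.g., \citet{ksw}. Our main result, Theorem~\ref{thm:main}, states that for every $\eps>0$ it is NP-hard to tell apart the following two kinds of samples in $\R^5$:
\begin{itemize}
\item[(i)] some sub-sample of at most $n^{\eps}$ points is consistent;
\item[(ii)] every sub-sample has cost at least $n^{1-\eps}$.
\end{itemize}
This determines the approximability of Hart's problem up to a factor $n^{o(1)}$, and it rules out bicriteria versions of the oracle as well.

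Theorem~\ref{thm:learn} is the statistical counterpart. It applies to every efficient learner whose output is a $1$-NN classifier, with any number of prototypes, placed anywhere in the metric space and labeled in any way. Unless $\mathrm{NP}=\mathrm{RP}$, such a learner fails to reach risk $n^{-\eps}$ on some distributions for which a small sub-sample has risk $n^{-1+\eps}$.

Gaps of order $n^{1-\eps}$ often come cheaply: one finds an NP-hard feasibility question and attaches a large penalty to a negative answer. Condensing resists this approach. In the absence of ties, a union of consistent sub-samples is consistent. Moreover, one can decide whether a given set contains a consistent sub-sample by repeatedly deleting any point that causes a mistake. The difficulty must therefore come from the size of the solution alone.

We obtain it from an optimal gap theorem for monotone circuits (Theorem~\ref{thm:gap}). That theorem also settles the approximability exponent of three other well-studied problems (Corollary~\ref{cor:other}).

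Our lower bounds concern $1$-NN classifiers and do not restrict learners with other output formats. We leave open dimensions two to four, and whether the error $n^{-\eps}$ can be raised to a constant.

\paragraph{Related work.}
Exact condensing is NP-hard \citep{wilfong,zukhba}, and parameterized lower bounds were given by \citet{chitnis}. The closest earlier result is that of \citet{gkn}. For a sample of unit diameter, margin $\gamma$ and doubling dimension $\ddim$, they efficiently construct a consistent sub-sample of size at most $\lceil1/\gamma\rceil^{\ddim+1}$. They also prove, by reduction from Label Cover, hardness of approximation within
\begin{equation}\label{eq:gkn}
2^{(\ddim\cdot\log(1/\gamma))^{1-o(1)}}.
\end{equation}
Our instances have $\ddim=O(1)$ and $1/\gamma\le3n^{22}$, so they improve \eqref{eq:gkn} to $2^{\Omega(\ddim\cdot\log(1/\gamma))}$. Error and compression rates of prototype rules under distributional assumptions are studied by \citet{kerem}.

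For the minimum satisfying assignment of a monotone circuit, hardness within $2^{\log^{1-o(1)}n}$ follows from the work of \citet{abmp} and \citet{ds}. Bounds of a similar form are known for minimum Horn deletion, which defines one of the classes in the classification of Boolean constraint problems by \citet{kstw}, and for target set selection \citep{chen}. To our knowledge, polynomial lower bounds for these problems required additional conjectures, such as the hardness of planted dense subgraph \citep{cnw}.

Several of our ingredients are borrowed. \citet{umans} encoded a witness by its neighborhood in a disperser. He obtained polynomial gaps for a variant of the circuit problem in which the accepted set is monotone but the circuit need not be. Perfect hashing was used to build monotone circuits by \citet{marx}, in the parameterized setting. Growing a list of candidates one bit at a time is familiar from \citet{gl}. Double-rail simulation appears in \citet{goldschlager}, amplification by self-composition in \citet{abmp}, and our embedding relies on the neighborliness of the moment curve \citep{gale}. The new step is to decode a disperser with a polynomial-size circuit that has no negations.

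\section{Preliminaries}
\paragraph{Learning model.}
A sample $S$ consists of $n$ points of a metric space $(\X,\rho)$ with labels in $\{-1,1\}$. In the statistical setting it is drawn iid from the law of a pair $(X,Y)$. The risk of a classifier is $R(h)=\mathbb P(h(X)\ne Y)$, and $R^*$ is its infimum. We write $[M]=\{1,\dots,M\}$.

\paragraph{Prototypes and induced $1$-NN.}
A \emph{prototype set} $P$ is a nonempty finite list of distinct points of $\X$, each with a label. The classifier $h_P$ returns the label of the nearest prototype, with ties going to the earliest in the list. A \emph{sub-sample} is a prototype set made of sample points with their original labels. Theorem~\ref{thm:main} holds under any tie-breaking rule.

\paragraph{Monotone circuits.}
A \emph{circuit} is a directed acyclic graph of gates and wires, without parallel wires. Each gate is an input, an AND with two incoming wires, or an OR with one or two incoming wires. At most two wires leave a gate, and none leaves the output gate $o$. The \emph{size} is the number of gates plus the number of wires. Any nonconstant AND/OR circuit, possibly using constants, can be brought to this form with a linear increase in size.

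We group the wires entering a gate into \emph{slots}. An AND has two slots of one wire each. An OR has a single slot containing all its incoming wires. An input has no slots.

\paragraph{Certificates and triggers.}
A \emph{certificate} is a set of gates and wires that contains $o$, contains the source of each of its wires, and contains a wire from every slot of each of its gates. Setting the inputs of a certificate to $1$ makes the output $1$.

Given a set $F$ of gates, we \emph{evaluate under $F$} by forcing the gates of $F$ to $1$, setting the other inputs to $0$, and computing the remaining gates as usual. We call $F$ a \emph{trigger} if $o$ receives the value $1$.

\section{Reduction: Monotone List Recovery}
Fix a $3$-CNF formula $\varphi$ in $r$ variables, without repeated clauses. By adding dummy variables we may take $r$ as large as needed. The only outside result we use is the following case of \citet[Theorem 1.5]{guv}.

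\begin{theorem}[\citet{guv}]\label{thm:ext}
There is an absolute constant $c_0$ such that for all integers $r\ge2$ and $1\le b\le r/2$ there is a map $\Ext:\{0,1\}^r\times[D]\to[M]$, with $M=2^b$ and $D\le r^{c_0}$, that is uniformly computable in time polynomial in $r$ and has the following property. If $U$ is uniform on a set of at least $M^2$ strings and $J$ is independent and uniform on $[D]$, then $\Ext(U,J)$ is within total variation distance $1/4$ of uniform.
\end{theorem}

Write $\Gamma(u)=\{\Ext(u,d):d\in[D]\}$, and for $T\subseteq[M]$ let $L(T)=\{u:\Gamma(u)\subseteq T\}$. Taking $U$ uniform on $L(T)$ shows that
\begin{equation}\label{eq:list}
|T|\le M/2\quad\Longrightarrow\quad|L(T)|<M^2 .
\end{equation}

Our circuit has inputs $x_1,\dots,x_M$, read as the indicator of a set $T$. It searches $L(T)$ for a satisfying assignment, one bit at a time. By \eqref{eq:list}, few candidates survive each round when $T$ is small. The difficulty lies in storing them, since a monotone circuit cannot test whether a memory cell is vacant. We therefore store each candidate at an address given by its hash value. A collision corrupts the cell, but only by switching additional wires on, which can only favor acceptance. Hence a conjunction over many hash functions rejects as soon as one collision-free run rejects.

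\paragraph{Registers.}
A \emph{register} $Q$ is a family of $2r$ Boolean values $Q_{j,c}$, for $j\in[r]$ and $c\in\{0,1\}$. It \emph{covers} $u\in\{0,1\}^r$ if $Q_{j,u_j}=1$ for all $j$. It \emph{holds} $u$ if, in addition, the other $r$ values are $0$. It is \emph{empty} if all its values are $0$. Proofs not given in the text appear in the Appendix.

\begin{lemma}\label{lem:rail}
From a Boolean circuit of size $z$ for a predicate $\Phi(u)$, negations allowed, one can efficiently build a monotone circuit $[\Phi](Q)$ of size $O(z+r)$ with the following properties. It equals $0$ if $Q$ is empty, equals $\Phi(u)$ if $Q$ holds $u$, and is at least $\Phi(u)$ if $Q$ covers $u$.
\end{lemma}

\paragraph{Inner routine: decoding with a fixed hash.}
We identify strings with integers in $[0,2^r)$, and write $u^{i,c}$ for $u$ with its $i$th bit set to $c$. Algorithm~\ref{alg:inner} describes the intended computation for a prime $p$.

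\begin{algorithm}
\caption{searching $L(T)$ with the hash $u\mapsto u\bmod p$}\label{alg:inner}
\begin{algorithmic}[1]
\Function{Inner}{$T,p$}
\State store the all-zero string in $Q^{0,0}$
\For{$i=1,\dots,r$}
\For{each string $u$ stored at level $i-1$ and each $c\in\{0,1\}$}
\State if $\Gamma(u^{i,c})\subseteq T$, store $u^{i,c}$ in $Q^{i,\ell}$, where $\ell=u^{i,c}\bmod p$
\EndFor
\EndFor
\State \Return whether a string stored at level $r$ satisfies $\varphi$
\EndFunction
\end{algorithmic}
\end{algorithm}

Formally, there are registers $Q^{i,\ell}$ for $0\le i\le r$ and $0\le\ell<p$. The register $Q^{0,0}$ holds the all-zero string, and the others at level $0$ are empty. For $i\ge1$ define
\begin{align}
\mathrm{keep}_{i,\ell,c}&=\bigwedge_{d\in[D]}\ \bigvee_{z\in[M]}\Big(x_z\wedge[\Ext(u^{i,c},d)=z](Q^{i-1,\ell})\Big),\label{eq:keep}\\
Q^{i,\ell'}_{j,c'}&=\bigvee_{\ell,c}\Big(\mathrm{keep}_{i,\ell,c}\wedge[u^{i,c}\bmod p=\ell'\text{ and }(u^{i,c})_j=c'](Q^{i-1,\ell})\Big),\label{eq:write}
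\end{align}
where each bracket applies Lemma~\ref{lem:rail} to a predicate of $u$. The output of the routine is $C_p=\bigvee_\ell[\varphi](Q^{r,\ell})$.

\paragraph{Outer loop: conjunction over hashes.}
With $p$ ranging over the first $rM^4$ primes, put
\[
C=\Big(\bigwedge_pC_p\Big)\vee\Big(\bigwedge_{z\in[M]}x_z\Big).
\]
Then $C$ rejects $\emptyset$ and accepts $[M]$, so it can be put in our normal form.

\begin{lemma}\label{lem:base}
Let $r\le M\le2^{r/2}$. The circuit $C$ has size at most $M^{c_1}$ for an absolute integer constant $c_1$, and can be built in time polynomial in $M$. If $\varphi$ is satisfiable, $C$ accepts a set of size at most $r^{c_0+1}$. Otherwise $C$ rejects every set of size at most $M/2$.
\end{lemma}

\begin{proof}
The primes used are at most $(rM^4)^2$, and every bracketed predicate has a circuit of size polynomial in $r$. This gives the bounds on size and time.

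Suppose $v$ satisfies $\varphi$, and let $v^{(i)}$ be $v$ with all bits after the $i$th set to zero. Take $T=\bigcup_{i=1}^r\Gamma(v^{(i)})$, so that $|T|\le rD$. Fix any $p$. If $Q^{i-1,\ell}$ covers $v^{(i-1)}$, then $\mathrm{keep}_{i,\ell,v_i}=1$ by \eqref{eq:keep}, and some register at level $i$ covers $v^{(i)}$ by \eqref{eq:write}. By induction some register at level $r$ covers $v$, and $C_p=1$.

Now suppose $\varphi$ is unsatisfiable and $|T|\le M/2$. By \eqref{eq:list}, the product of $|u-u'|$ over all pairs of distinct elements of $L(T)$ is less than $2^{rM^4}$. It therefore has fewer than $rM^4$ prime divisors, and one of our primes $p$ makes $u\mapsto u\bmod p$ injective on $L(T)$. Define
\[
L_0=\{0\},\qquad L_i=L(T)\cap\{u^{i,c}:u\in L_{i-1},\ c\in\{0,1\}\}.
\]
We claim that for this $p$, the register $Q^{i,\ell}$ holds the element of $L_i$ congruent to $\ell$ if there is one, and is empty otherwise. This is true for $i=0$. If it is true at level $i-1$, then \eqref{eq:keep} and \eqref{eq:write} show that $Q^{i,\ell'}_{j,c'}=1$ exactly when some $v\in L_i$ has $v\bmod p=\ell'$ and $v_j=c'$. At most one element of $L_i$ is congruent to $\ell'$, so the claim follows.

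Every register at level $r$ is thus empty or holds an assignment that falsifies $\varphi$. Hence $C_p=0$, and $C$ rejects $T$.
\end{proof}

\paragraph{Amplification.}
The gap in Lemma~\ref{lem:base} is nearly the number of inputs, but it is small compared with the size. Composing $C$ with itself repairs this, because each new layer multiplies the size only by about the number of inputs.

\begin{theorem}\label{thm:gap}
For every $\delta>0$ there is a deterministic polynomial-time algorithm that maps $\varphi$ to an integer $N\ge r$, a circuit $C^*$, and positive integer gate weights $w$, as follows. The size of $C^*$ and its total weight are at most $N$. There are at least $N^{1-\delta}$ inputs, each of weight $1$. Moreover:
\begin{itemize}
\item[\rm(I)] if $\varphi$ is satisfiable, $C^*$ has a certificate with at most $N^{\delta}$ elements;
\item[\rm(II)] otherwise, every trigger has total weight at least $N^{1-\delta}$.
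\end{itemize}
\end{theorem}

\begin{proof}
Fix an integer $s\ge(c_1+2)/\delta$. Let $M$ be the least power of two that is at least $r^{(c_0+2)s}$, and let $N=M^{s+c_1+1}$. We may assume $r\ge2s$ and $M\le2^{r/2}$. Note that
\[
M^{c_1+1}\le N^\delta,\qquad(M/2)^s\ge M^{s-1}\ge N^{1-\delta}.
\]

For $0\le j<s$, layer $j$ contains one copy of $C$ for each word $\alpha\in[M]^j$. If $j<s-1$, input $z$ of copy $\alpha$ becomes an OR gate fed only by the output of copy $\alpha z$. The output of $C^*$ is that of the single copy in layer $0$. The inputs of $C^*$ are the $M^s$ inputs of the last layer, and they have weight $1$. Every other gate in layer $j$ has weight $M^{s-j}$. The size and the total weight are both at most $sM^{s+c_1}\le N$.

For (I), let $C$ accept $T$, where $|T|\le r^{c_0+1}$. In every copy indexed by a word over $T$, take the gates that have value $1$ when $C$ is run on $T$, together with the wires leaving them. This is a certificate, and it has at most $(M^{c_1}+1)\,s\,r^{(c_0+1)s}\le M^{c_1+1}$ elements.

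For (II), evaluate under a trigger $F$. We show by downward induction on $j$ that if a copy in layer $j$ outputs $1$, then the gates of $F$ in that copy and its descendants weigh at least $(M/2)^{s-j}$. This is immediate if $F$ contains a gate of the copy that has weight $M^{s-j}$. Otherwise the copy computes $C$ faithfully, so by Lemma~\ref{lem:base} more than $M/2$ of its input gates have value $1$. In the last layer, these gates belong to $F$. In any other layer, they are fed by distinct copies that output $1$, and the induction hypothesis applies. The case $j=0$ gives (II).
\end{proof}

\section{Hardness proof}
\begin{table}[t]
\centering
\begin{tabular}{l|l}
symbol & meaning\\\hline
$C^*,\ o,\ w,\ N$ & circuit, output gate, weights and size bound from Theorem~\ref{thm:gap}\\
$V$ & the pool: gates, wires and two anchors $a_+,a_-$\\
$m=8N+1$ & number of probe positions\\
$t_g$ & position of gate $g$; its slots are adjacent to $t_g$\\
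$\cost(\tS)$ & size of $\tS$ plus its number of mistakes on $S$\\\hline
\end{tabular}
\caption{Notation used in the hardness proof.}\label{tab:notation}
\end{table}

\begin{theorem}\label{thm:main}
Fix $0<\eps<1/2$. Given $n$ distinct labeled points of Euclidean $\R^5$ with rational coordinates, it is NP-hard to distinguish the case in which some consistent sub-sample has at most $n^\eps$ points from the case in which every sub-sample has cost at least $n^{1-\eps}$.
\end{theorem}

Apply Theorem~\ref{thm:gap} with $\delta=\eps/2$. The sample has two parts, a pool and a line of probes; Table~\ref{tab:notation} collects the notation.

The \emph{pool} $V$ has a positive point for each gate, a negative point for each wire, and two \emph{anchors} $a_+,a_-$ with the indicated labels. We use the same name for a gate or wire and for its point.

The \emph{probes} occupy positions $t=1,\dots,m$, where $m=8N+1$. A probe at position $t$ has label $(-1)^t$. If $g$ is the $j$th gate, put $t_g=4(N+j)$. Its first slot, if any, is assigned position $t_g-1$, and its second slot, if any, position $t_g+1$. Position $t_g$ and the positions of the slots of $g$ \emph{belong to} $g$, and each receives $w(g)$ probes. Position $1$ receives $N$ probes, and every other position receives one. Thus $8N\le n\le14N$.

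Write $A\prec B$ if all points of $A$ are strictly closer to a given probe than all points of $B$.

\begin{lemma}\label{lem:geo}
In polynomial time one can place these points at distinct rational locations in $\R^5$ so that the diameter is at most $3m^{22}$, oppositely labeled points are at least $1$ apart, and the following hold.
\begin{itemize}
\item[\rm(a)] Seen from a probe at position $t$, the pool is ordered as
\[
\begin{array}{ll}
g\prec\{\text{wires leaving }g\}\prec a_+\prec\text{the rest}&\text{if }t=t_g,\ g\ne o,\\
\{\text{wires of the slot}\}\prec g\prec a_-\prec\text{the rest}&\text{if $t$ is a slot of }g,\\
o\prec a_-\prec\text{the rest}&\text{if }t=t_o,\\
\text{the anchor with label }(-1)^t\prec\text{the rest}&\text{otherwise.}
\end{array}
\]
At $t=1$, moreover, $\{\text{positive pool points}\}\prec\{\text{wires}\}$.
\item[\rm(b)] The squared distance between probes at positions $t,t'$ lies in $[(t-t')^2,(t-t')^2+\frac12]$. Every probe is closer to all probes than to any pool point.
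\item[\rm(c)] Every pool point is closer to all pool points of its own label than to any of the other label.
\end{itemize}
\end{lemma}

We treat the two cases of Theorem~\ref{thm:gap} in turn.

\subsection{The case (I)}
Let $\tS$ consist of the certificate and both anchors. Then $|\tS|\le N^\delta+2\le n^\eps$ for large $N$. Pool points are classified correctly by (c). For the probes we use (a).

At $t_g$ with $g\ne o$, only a wire leaving $g$ could cause a mistake. If such a wire is in $\tS$, then so is $g$, which is closer. At a slot of $g$, only $g$ could cause a mistake. If $g\in\tS$, then some wire of the slot is in $\tS$ and is closer. At $t_o$ the nearest point is $o\in\tS$. At all other positions it is the correct anchor. Hence $\tS$ is consistent.

\subsection{The case (II)}
Since $N^{1-\delta}\ge n^{1-\eps}$ for large $N$, it suffices to derive a contradiction from $\cost(\tS)<N^{1-\delta}$.

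First suppose that $\tS$ contains a probe. Choose one probe at each position $t$. By (b), its nearest neighbor in $\tS$ is a probe whose position $\pi(t)$ minimizes $|t-\pi(t)|$ among the positions represented in $\tS$. Thus $\pi$ is nondecreasing, and it splits $[m]$ into at most $|\tS|$ intervals on which the prediction is constant. Labels alternate, so an interval of length $\ell$ contributes at least $(\ell-1)/2$ mistakes. There are then at least $(m-|\tS|)/2$ mistakes, and $\cost(\tS)\ge m/2>N$. We conclude that $\tS\subseteq V$.

Next we show that $o\in\tS$. Both labels occur in $\tS$, since otherwise there would be at least $4N$ mistakes. One of the $N$ probes at position $1$ is classified correctly, so the last sentence of (a) gives $a_-\in\tS$. The set $\{o\}$ is a trigger, so $w(o)\ge N^{1-\delta}$, and some probe at $t_o$ is classified correctly. By (a), this forces $o\in\tS$.

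Call a position \emph{spoiled} if all its probes are misclassified. Let $F$ consist of the inputs in $\tS$ and of the gates to which some spoiled position belongs. Then
\begin{equation}\label{eq:F}
w(F)\le\cost(\tS)<N^{1-\delta}.
\end{equation}
We claim that every gate $g\in\tS$ has value $1$ under $F$, and argue in topological order. We may assume $g\notin F$, so $g$ is not an input. Consider any slot of $g$. One of its probes is classified as negative although $g\in\tS$, so by (a) some wire $e$ of that slot is in $\tS$.

Let $g'$ be the source of $e$. If $g'\in F$, it has value $1$. If not, some probe at $t_{g'}$ is classified as positive although $e\in\tS$. Then $g'\in\tS$ by (a), and $g'$ has value $1$ by induction. Every slot of $g$ thus contains a wire carrying $1$, which proves the claim.

Taking $g=o$ shows that $F$ is a trigger. By \eqref{eq:F}, this contradicts (II), and Theorem~\ref{thm:main} is proved.\qed

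\section{Consequences}
\subsection{Learning with arbitrary prototypes}
A \emph{$1$-NN learner} receives a sample and a description of the metric, namely a Boolean circuit computing distances between points encoded as strings. It returns a prototype set. Call a distribution \emph{$(n,\eps)$-condensable} if $R^*=0$ and, with probability at least $1-1/n$, a sample of size $n$ has a sub-sample $\tS$ with
\[
|\tS|\le n^\eps\qquad\text{and}\qquad R(h_{\tS})\le n^{-1+\eps}.
\]

\begin{theorem}\label{thm:learn}
Fix $0<\eps<1/2$. Suppose that a randomized polynomial-time $1$-NN learner, for all large $n$ and every $(n,\eps)$-condensable distribution on a finite metric space, attains risk at most $n^{-\eps}$ from $n$ examples with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:gap} with $\delta=\eps/3$, let $V$ be the labeled pool, and put $n=\lceil N^{1+\delta}\rceil$. In this proof, give each input gate one empty slot. A \emph{test} has a label, a weight, and a ranking of $V$:
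\[
\begin{array}{l|c|c|l}
\text{test}&\text{label}&\text{weight}&\text{the ranking begins with}\\\hline
\text{wire $e$ leaving $g$}&+&w(g)&g,\ e,\ a_+\\
\text{slot of $g$}&-&w(g)&\text{the wires of the slot},\ g,\ a_-\\
\text{first output test}&+&N&o,\ a_-\\
\text{second output test}&-&N&a_-
\end{array}
\]
The unlisted points follow in one fixed order. The total weight lies in $[2N,6N]$.

The space $\X$ consists of $V$ and all pairs $(\tau,i)$, where $\tau$ is a test and $i\in[2^N]$ is a serial number. The distance from $(\tau,i)$ to the $j$th point in the ranking of $\tau$ is $1+j/(|V|+1)$. Distinct pool points with equal labels are at distance $1$. All other nonzero distances equal $2$. This is a metric because every nonzero distance lies in $[1,2]$.

With probability $1/2$, the point $X$ is uniform on $V$. Otherwise $X=(\tau,i)$, where $\tau$ is drawn in proportion to its weight and $i$ is independent and uniform. The label is that of the pool point or test, so $R^*=0$.

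In case (I), take the certificate and the anchors as prototypes. They classify the pool correctly. Among the tests they err only on the empty slots of the inputs in the certificate. Their risk is therefore at most $N^{\delta-1}/4\le n^{-1+\eps}$. They all appear in the sample except with probability at most $(N+2)e^{-n/(2N+4)}$. For large $N$, the distribution is thus $(n,\eps)$-condensable.

In case (II), let $P$ be any prototype set of size at most $2^{N-1}$. At least half the serial numbers occur in no prototype. For these $i$, the prediction at $(\tau,i)$ depends only on $\tau$; say that $\tau$ \emph{fails} if this prediction is wrong. We claim that the failing tests weigh at least $N^{1-\delta}$.

This is clear if an output test fails, so assume that neither does. Call a pool point \emph{active} if it occurs in $P$ with its true label. If $o$ did not occur in $P$, the two output tests would receive the same prediction. Hence $o$ occurs in $P$, and by the first output test it is active.

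Let $F$ be the set of gates $g$ for which the test of a slot of $g$, or of a wire leaving $g$, fails. If $g\notin F$ is active, each of its slots contains an active wire; in particular, $g$ is not an input. The source of an active wire is either in $F$ or active. By induction in topological order, every active gate has value $1$ under $F$. Thus $F$ is a trigger. The failing tests weigh at least $w(F)\ge N^{1-\delta}$, as claimed. Consequently, for large $N$,
\[
R(h_P)\ge\frac12\cdot\frac12\cdot\frac{N^{1-\delta}}{6N}>n^{-\eps}.
\]

To decide whether $\varphi$ is satisfiable, draw a sample, run the learner, and accept if its output has risk at most $n^{-\eps}$. The output has polynomial size, and its risk can be computed exactly in polynomial time, since all unused serial numbers behave alike. This procedure accepts satisfiable formulas with constant probability and never accepts unsatisfiable ones.
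\end{proof}

\subsection{Three other minimization problems}
In \emph{target set selection}, each vertex of an undirected graph has a threshold and becomes active once that many of its neighbors are active. One seeks a smallest set of initially active vertices that eventually activates the whole graph.

\begin{corollary}\label{cor:other}
Fix $0<\eps<1/2$. For each of the following quantities, it is NP-hard to distinguish values at most $n^\eps$ from values at least $n^{1-\eps}$:
\begin{itemize}
\item[\rm(a)] the least number of ones in a satisfying assignment of a monotone circuit of size $n$;
\item[\rm(b)] the least number of clauses whose deletion makes a list of $n$ Horn clauses satisfiable, where clauses have width at most three and may be repeated;
\item[\rm(c)] the optimum of target set selection on $n$ vertices.
\end{itemize}
\end{corollary}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:rail}}
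For each gate of the given AND/OR/NOT circuit, keep two monotone gates, representing its value and its negation. The input $u_j$ is represented by $(Q_{j,1},Q_{j,0})$. A NOT gate swaps the pair, and AND and OR gates are simulated by De Morgan's laws. Let $[\Phi]$ be the conjunction of $Q_{1,0}\vee Q_{1,1}$ with the gate representing the output value. The first two properties hold by construction. The third follows from the second by monotonicity.\qed

\subsection{Proof of Lemma~\ref{lem:geo}}
We assign a polynomial $f_v$ of degree at most four to each $v\in V$. Both anchors receive the zero polynomial. For a gate $g$, writing $x=t-t_g$, put
\[
f_g(t)=\begin{cases}x^2-2&\text{if $g$ is an AND},\\2x^2+x-2&\text{if $g$ is an OR},\\3x^2-2&\text{if $g$ is an input}.\end{cases}
\]
Thus $f_g$ equals $-2$ at $t_g$, equals $-1$ at the slots of $g$, and is at least $1$ at every other integer. For a wire $e$ from gate $g$ to the slot at position $a$, put
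\[
f_e(t)=3(t-a)^2(t-t_g)^2-1-\frac{t-t_g}{a-t_g}.
\]
Then $f_e(a)=-2$ and $f_e(t_g)=-1$. Since $|a-t_g|\ge3$, at every other integer we have
\[
f_e(t)\ge3|t-t_g|-1-\tfrac13|t-t_g|\ge1.
\]
All gate and slot positions lie in $[4N+3,8N+1]$, which gives
\begin{equation}\label{eq:one}
f_g(1)\le192N^2,\qquad f_e(1)\ge760N^4.
\end{equation}
Every coefficient of these polynomials has absolute value at most $A:=m^5$.

Let $H=m^{22}$ and $\psi(t)=(t,t^2/A,t^3/A,t^4/A)$. Place the probes of position $t$ at
\[
(\psi(t),\ \xi_t\sigma),
\]
using distinct, equally spaced values $\sigma\in[\frac1{8H},\frac1{7H}]$. Here $\xi_t=(-1)^t$, with the single exception $\xi_{t_o}=-1$. For $v\in V$ with label $y_v$ and $f_v(t)=\sum_{i=0}^4b_it^i$, define
\[
q_v=-\tfrac12(b_1,Ab_2,Ab_3,Ab_4),\qquad\eta_v=\frac{b_0-\|q_v\|^2}{2H},
\]
and place $v$ at $(q_v,\ y_v(H+\eta_v))$. Note that $\|q_v\|\le m^{10}$ and $|\eta_v|\le m^{-2}$. The location determines $y_v$ and $f_v$, and hence $v$, so the pool points are distinct.

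The last four coordinates contribute at most $3m^8/A^2+H^{-2}<1/2$ to the squared distance between two probes. Every pool point is at distance at least $H-1$ from every probe. This proves (b). Pool points with equal labels are at most $2m^{10}+1$ apart, and those with opposite labels are at least $2H-1$ apart. This proves (c). The same estimates give the bounds on diameter and separation.

For (a), observe that $-2\langle q_v,\psi(t)\rangle=f_v(t)-b_0$ and $\|q_v\|^2+2H\eta_v=b_0$. The squared distance from a probe $(\psi(t),\xi_t\sigma)$ to $v$ is therefore
\[
\big(\|\psi(t)\|^2+\sigma^2+H^2\big)+f_v(t)-2\xi_ty_v\sigma(H+\eta_v)+\eta_v^2.
\]
The first term does not depend on $v$. The remainder, which we call the score of $v$, has the form
\[
f_v(t)-\xi_ty_v\theta,\qquad\tfrac15<\theta<\tfrac13,
\]
where $\theta$ may depend on the probe and on $v$.

Points with $f_v(t)=-2$ have score below $-5/3$. Points with $f_v(t)=-1$ have score in $(-4/3,-2/3)$. The anchor with label $\xi_t$ has score in $(-1/3,0)$. Every other pool point has positive score. These are the four orderings in (a). The assertion about $t=1$ follows from \eqref{eq:one}.\qed

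\subsection{Proof of Corollary~\ref{cor:other}}
Apply Theorem~\ref{thm:gap} with $\delta=\eps/2$.

\paragraph{Part (a).}
The size of $C^*$ lies in $[N^{1-\delta},N]$. The inputs of a certificate form a satisfying assignment. Conversely, the ones of a satisfying assignment form a trigger whose weight equals their number.

\paragraph{Part (b).}
Introduce a variable $z_g$ for each gate, to be read as ``$g$ is unused''. For every slot of $g$, include $w(g)$ copies of the Horn clause $(\bigwedge_{g'}z_{g'})\Rightarrow z_g$, where $g'$ ranges over the sources of the wires in the slot. Include the unit clause $z_g$ for each input $g$, and $N$ copies of $\neg z_o$. Then $N\le n\le3N$.

In case (I), setting $z_g=0$ exactly on the certificate violates at most $N^\delta$ clauses. In case (II), an assignment with $z_o=1$ violates at least $N$ clauses. If $z_o=0$, let $F$ be the set of gates $g$ for which $z_g$ is the conclusion of a violated clause. By induction, every gate with $z_g=0$ has value $1$ under $F$. So $F$ is a trigger, and at least $w(F)\ge N^{1-\delta}$ clauses are violated.

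\paragraph{Part (c).}
For each gate $g$, create a group $A_g$ of $w(g)$ vertices. For each wire $e=(g,g')$, create groups $I_e$ and $O_e$ of $\omega_e=w(g)+w(g')$ vertices each. Join consecutive groups in the sequence $A_g,I_e,O_e,A_{g'}$ by complete bipartite graphs. The threshold is $w(g)$ on $I_e$ and $\omega_e$ on $O_e$. On $A_g$, it is $w(g)$ for an OR, the sum of $\omega_e$ over the two incoming wires for an AND, and $2N$ for an input.

Finally, add groups $I_*$ and $O_*$ of $2N$ vertices each, with thresholds $w(o)$ and $2N$ respectively. Completely join $A_o$ to $I_*$, $I_*$ to $O_*$, and $O_*$ to all the input vertices. Each gate meets at most four wires, so $4N\le n\le13N$.

In case (I), seed the inputs of the certificate. Activation travels along the certificate to $A_o$, then through $I_*$ and $O_*$ to all inputs, and from there to every vertex.

In case (II), let $\Sigma$ be a set of fewer than $N^{1-\delta}/2$ seeds; in particular, $|\Sigma|<w(o)$. Let $F$ contain each gate $g$ for which $A_g$ and the groups of the wires incident to $g$ together contain at least $w(g)$ seeds. A seed is counted for at most two gates, so $w(F)\le2|\Sigma|$, and $F$ is not a trigger. Call a gate \emph{live} if it has value $1$ under $F$, and \emph{dead} otherwise. Thus $o$ is dead.

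Let $\Omega$ consist of the seeds, the groups of live gates, and the groups of wires with a live source. We check that every vertex outside $\Omega$ has fewer neighbors in $\Omega$ than its threshold.
\begin{itemize}
\item Let $e=(g,g')$ with $g$ dead, so that $g\notin F$. A vertex of $I_e$ has fewer than $w(g)$ such neighbors, and a vertex of $O_e$ has fewer than $w(g)+w(g')$.
\item A vertex of a dead OR gate $g$ has fewer than $w(g)$. A dead AND gate $g$ has an incoming wire $e$ with a dead source. If $e'$ is its other incoming wire, its vertices have fewer than $\omega_{e'}+w(g)\le\omega_{e'}+\omega_e$. For $g=o$ these bounds also account for seeds in $I_*$, because $|\Sigma|<w(o)$.
\item A dead input and a vertex of $I_*$ each have at most $|\Sigma|$. A vertex of $O_*$ has at most $|\Sigma|+N<2N$.
\end{itemize}
Activation therefore never leaves $\Omega$, and $\Omega$ does not contain all of $I_*$. Hence the optimum is at least $N^{1-\delta}/2$, which exceeds $n^{1-\eps}$ for large $N$.\qed

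\end{document}
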